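# The visibility of smoothness defects at one wavelet level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The question whether one resolution level of a compactly supported orthonormal wavelet basis can miss a jump of a function, or of one of its derivatives, is considered. It is proved that on the line only the Haar basis can do so. In $\mathbb R^d$ the only exceptions are the bases which reduce to the Haar basis in some lattice direction. For all other bases, every fine level measures the jump part of a derivative of bounded variation, up to constants. As a consequence, the assumption on the zeros of the wavelet is removed from smoothness estimation and testing for densities, and both are extended to several variables. The best constant for the univariate test is identified, and its limit for Daubechies wavelets is computed.

## 1. Introduction

Estimation of the smoothness of a density was studied with histograms in [8] and with wavelets in [7]. Ćmiel, Dziedziul and Wolnik [4] turned the wavelet estimator into a test. The wavelet method reads the smoothness from a single projection $Q_jf$ onto $V_{j+1}\ominus V_j$. If $f$ is piecewise-smooth and $f^{(m)}$ is its first derivative with a jump, the method needs the inequality
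$$\|Q_jf\|_p\ge b\,2^{-j(m+1/p)}\quad\text{for all large }j,\tag{1.1}$$
with some $b>0$. In [4] and [7] this is derived from the following assumption.

**Assumption (A).** The support of $\psi$ is $[0,S]$, and $\psi$ has no zero in $(0,1+\delta]$ for some $0<\delta<1$.

This has been checked for the Daubechies wavelets DB2–DB20 [7, Lemma 3.1], but it fails for some standard wavelets (Example 2.1). Some restriction is necessary, since in the Haar basis the uniform density on $[0,1]$ has $Q_jf=0$ for all $j\ge0$.

In this paper we ask which wavelets can miss a defect at all. A defect at $a$ has position $2^ja \bmod 1$ relative to the grid of level $j$, and these positions are dense for almost every $a$. So (1.1) requires that $Q_0[(\cdot-x)_+^m]\ne0$ for *every* real $x$. We prove that the Haar basis is the only compactly supported orthonormal basis for which this fails. In fact, for every other basis,
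$$Q_0\big[q_-\mathbb 1_{(-\infty,x)}+q_+\mathbb 1_{(x,\infty)}\big]\ne0$$
for all $x$ and all polynomials $q_-\neq q_+$. No smoothness of the wavelet is needed. Theorem 3.1 gives the corresponding classification for hyperplanes in $\mathbb R^d$, including nonseparable bases. The statement becomes false if we allow two breaks, or drop compact support or orthogonality (Example 3.1).

This result takes us well beyond piecewise-smooth functions. Suppose that $f$ has compact support and that $g=D^mf$ is bounded and of bounded variation, with jump set $J$. For every non-exceptional basis with more than $m$ vanishing moments, both the lower and the upper limit of $2^{j(mp+1)}\|Q_jf\|_p^p$ are comparable to
$$\int_J|g^+-g^-|^p\,d\mathcal H^{d-1}$$
(Theorem 4.1). The function may have infinitely many defects and a Cantor part. On this class we obtain a strongly consistent estimator of $m$, and a test which almost surely makes only finitely many errors. The enrichment procedure of [4] is not used. As in [4], the statistical statements are asymptotic for each fixed density.

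Let us compare this with earlier results. Giné and Nickl [11] use lower bounds on $f-P_jf$, which combine all the levels above $j$. Poliakovsky [15] and Hernandez [12] recover the jumps of a function of bounded variation from translation invariant functionals. These average over all positions of the defect, so the difficulty above does not arise for them. We use Poliakovsky's formula for our upper bound. The coefficients generated by a break, collected over the scales, are the footprints of Dragotti and Vetterli [6]. Corollary 3.1 shows that, at a known location, one scale already determines all the jumps.

The closest recent work is that of Rible and Seuret [16]. They conjecture that the integer translates of a wavelet have no common zero, and they support this numerically for Daubechies wavelets up to order 45. This property is the second consequence of (A) used in [4]. The first step of our argument proves it for all compactly supported bases with a continuous scaling function (Proposition 3.1).

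The proof of Theorem 3.1 compares the degrees of two Laurent polynomials and then uses autocorrelations, that is, the bracket products of [3]. Its last step is a special case of the description of refinable splines by Lawton, Lee and Shen [13], for which we give a direct argument.

## 2. Wavelet projections

**Definition 2.1.** A *compactly supported wavelet basis* (CWB) consists of real, compactly supported functions $\phi,\psi^1,\dots,\psi^{2^d-1}\in L^2(\mathbb R^d)$ with the following properties:

- $\phi$ is an orthonormal scaling function of a dyadic multiresolution analysis $(V_j)$, and $\int\phi=1$;
- the integer translates of the $\psi^e$ form an orthonormal basis of $V_1\ominus V_0$.

We denote by $N\ge1$ the number of vanishing moments. It is the largest integer such that all $\psi^e$ are orthogonal to the polynomials of degree less than $N$. In the notation of [4], $N=d(r)+1$. There is a finite mask $(c_k)$ with
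$$\phi(t)=\sum_{k\in\mathbb Z^d}c_k\phi(2t-k).\tag{2.1}$$

Let $P_j$ be the orthogonal projection onto $V_j$ and let $Q_j=P_{j+1}-P_j$. Then
$$Q_jf=\sum_{e,k}\beta^e_{j,k}(f)\,\psi^e(2^j\cdot-k),\qquad \beta^e_{j,k}(f)=\int f\big(2^{-j}(t+k)\big)\psi^e(t)\,dt .$$
These operators are local, so they extend to $L^2_{loc}$, and
$$f=P_0f+\sum_{j\ge0}Q_jf\quad\text{in }L^2_{loc}.\tag{2.2}$$

Throughout, $1<p<\infty$, and **for $p\ne2$ we assume that $\phi$ is bounded**. We have the usual stability relation
$$\|Q_jf\|_p^p\asymp2^{-jd}\sum_{e,k}|\beta^e_{j,k}(f)|^p,\tag{2.3}$$
with equality for $p=2$.

The smoothness parameter of $f$ is $s_p^*(f)=\sup\{s>0:f\in B^s_{p,\infty}\}$. For a basis of class $C^r$ and $0<s<r$, a function $f\in L^p$ lies in $B^s_{p,\infty}$ if and only if $\sup_{j\ge0}2^{js}\|Q_jf\|_p<\infty$. These facts can be found in [14].

The exceptional bases are described by the following notion.

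**Definition 2.2.** A vector $v\in\mathbb Z^d$ with coprime coordinates is a *Haar direction* if, for some $l\in\mathbb Z$,
$$\sum_{k\in\mathbb Z^d:\ v\cdot k=0}\phi(t-k)=\mathbb 1_{[l,l+1)}(v\cdot t)\quad\text{a.e.}$$

**Remark 2.1.** For $d=1$ a Haar direction exists only for the Haar basis, up to integer translation. In any dimension, let $v$ be a Haar direction. A function which is constant on each slab $\{l<v\cdot t<l+1\}$, $l\in\mathbb Z$, is a locally finite combination of translates of $\phi$. It is therefore annihilated by all $Q_j$, $j\ge0$. Moreover, $P_0$ maps every function of $v\cdot t$ to a function constant on these slabs. In particular $P_0$ does not reproduce $v\cdot t$, so $N=1$ by (2.2). Hence **there is no Haar direction if $N\ge2$**. Clearly there is also none if $\phi$ is continuous.

**Example 2.1.** Let $d=1$, let $\phi$ be continuous, and suppose that the first nonzero coefficient of the mask is $c_0<0$. Then $\phi(t)=c_0\phi(2t)$ for $t\le1/2$, so $\phi$ has a zero in $[t,2t]$ for each $0<t\le1/2$. Near the left end of its support, $\psi$ is a multiple of a translate of $\phi(2\cdot)$. Thus (A) fails. Both end coefficients of the coiflet with 18 taps are negative [5, Table 8.1], so this wavelet violates (A) even after reflection.

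## 3. Piecewise-polynomial functions

In this section we determine when a function with one break is annihilated by $Q_0$. Other levels follow by scaling. We put $h_m(s)=s_+^m/m!$, with $h_0=\mathbb 1_{(0,\infty)}$.

We begin with breaks in the first coordinate. Write $t=(s,t')\in\mathbb R\times\mathbb R^{d-1}$ and define
$$\Phi(s,t')=\sum_{k'\in\mathbb Z^{d-1}}\phi(s,t'-k'),\qquad \eta(s)=\int_{[0,1)^{d-1}}\Phi(s,t')\,dt' .$$
For $d=1$ both functions equal $\phi$. For a function $u$ and $k\in\mathbb Z$ let $u_k(s,t')=u(s-k,t')$ and $\nabla u=u-u_1$.

For functions which are $\mathbb Z^{d-1}$-periodic in $t'$, let $\langle\cdot,\cdot\rangle$ be the inner product on $\mathbb R\times[0,1)^{d-1}$. Unfolding the sum gives $\langle u,\Phi_k\rangle=\int_{\mathbb R^d}u\,\phi_k$. In particular the $\Phi_k$ are orthonormal.

Let $\ell(u)$ be the infimum of $s$ over the support of $u\neq 0$. If $\ell(u)$ is finite and $a_{k_0}\ne0$, then
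$$\ell\Big(\sum_{k\ge k_0}a_ku_k\Big)=\ell(u)+k_0,\tag{3.1}$$
because only the first term contributes for $s<\ell(u)+k_0+1$.

Integrating (2.1) in $t'$ we get
$$\eta(s)=\sum_{k\in\mathbb Z}\gamma_k\eta(2s-k),\qquad\gamma_k=2^{1-d}\sum_{k'}c_{(k,k')},\qquad\int\eta=1.\tag{3.2}$$
Let $k_-$ and $k_+$ be the first and the last index with $\gamma_k\ne0$, and let $S=k_+-k_-$. Applying (3.1) to $\eta(\cdot/2)$ gives $2\ell(\eta)=\ell(\eta)+k_-$. The same argument works at the right end, so the convex hull of the support of $\eta$ is $[k_-,k_+]$.

We identify a sequence $(a_k)$ with the formal series $a(z)=\sum a_kz^k$. The *degree* of a nonzero Laurent polynomial will mean its highest exponent minus its lowest exponent. It is additive under products, and $\deg\gamma=S$.

**Lemma 3.1.** *Let $\nu\in\mathbb R^d\setminus\{0\}$ and let $q$ be a polynomial of one variable. Suppose that, for each $e$, $\int q(\nu\cdot t+y)\psi^e(t)\,dt=0$ for infinitely many $y$. Then $u(t)=q(\nu\cdot t)$ satisfies $Q_ju=0$ for all $j\geq 0$, and $P_0u=u$.*

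**Proof:** The integral is a polynomial in $y$, so it vanishes identically. The translates of $q$ span all polynomials of degree at most that of $q$, and this space is invariant under dilations. Hence all $\beta^e_{j,k}(u)$ vanish. Now use (2.2). ∎

In the next three lemmas we assume that
$$f(s,t')=q(s)\mathbb 1_{(x,\infty)}(s),\quad q\ne0\text{ is a polynomial of degree }m,\quad Q_0f=0.\tag{3.3}$$
We also regard $f$ as a function of $s$ alone. Put
$$a_k=\langle f,\Phi_k\rangle=\int f(s)\eta(s-k)\,ds,\qquad B=\nabla^{m+1}f,\qquad D(z)=(1-z)^{m+1}a(z).$$
Then $P_0f=\sum a_k\Phi_k$, and $a_k=0$ for all sufficiently negative $k$. The function $B$ is supported in $[x,x+m+1]$. Since $D_k=\int B(s)\eta(s-k)\,ds$, the series $D$ is a Laurent polynomial.

**Lemma 3.2.** *Under (3.3), the nonzero coefficients of $D$ lie among $m+1$ consecutive indices.*

**Proof:** The coefficient of $\phi(2\cdot-(k,k'))$ in $P_1f$ does not depend on $k'$ and equals
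$$b_k=\int f\Big(\frac{s+k}2\Big)\eta(s)\,ds .$$
Since $P_1f=P_0f$, formula (2.1) gives $b_k=\sum_{l,l'}c_{(k-2l,\,k'-2l')}a_l$ for every $k'$. Averaging over $k'\in\{0,1\}^{d-1}$ we obtain $b(z)=\gamma(z)a(z^2)$. Put $\tilde D(z)=(1-z)^{m+1}b(z)$. Multiplication by $(1-z^2)^{m+1}$ yields
$$(1+z)^{m+1}\tilde D(z)=\gamma(z)D(z^2).\tag{3.4}$$

We have $\tilde D_k=\int\tilde B(s+k)\eta(s)\,ds$, where $\tilde B=\nabla^{m+1}[f(\cdot/2)]$ is supported in $[2x,2x+m+1]$. Therefore $\tilde D_k\ne0$ requires the strict inequalities
$$2x-k_+<k<2x+m+1-k_- .$$
This open interval has length $S+m+1$. If $D\ne0$, it follows that $\deg\tilde D\le S+m$, and (3.4) gives
$$S+2\deg D\le(m+1)+(S+m).$$
Hence $\deg D\le m$. ∎

The next lemma says that a break which is missed at one level is missed at all finer levels.

**Lemma 3.3.** *Under (3.3), $f=P_0f$.*

**Proof:** Let $r=f-P_0f$. The wavelets of level $0$ supported in $\{s>x\}$ annihilate $q$, so $P_0q=q$ by Lemma 3.1. By locality $r$ vanishes for large $|s|$. Also $\langle r,\Phi_k\rangle=0$ for all $k$.

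For a function $u$ which vanishes for large $|s|$, define the Laurent polynomial
$$[u](z)=\sum_k\langle u,u_k\rangle z^k .$$
It satisfies $[\nabla u]=(2-z-z^{-1})[u]$. In the decomposition
$$B=\sum_kD_k\Phi_k+\nabla^{m+1}r,$$
all integer translates of the first term are orthogonal to those of the second. Consequently
$$[B](z)-D(z)D(z^{-1})=(2-z-z^{-1})^{m+1}[r](z).\tag{3.5}$$

The support of $B$ lies in an interval of length $m+1$, so $[B]$ has no exponent greater than $m$. By Lemma 3.2 neither has $D(z)D(z^{-1})$. If $r\ne0$, then the constant term of $[r]$ is positive, and the right side of (3.5) has an exponent at least $m+1$. This is impossible. ∎

**Lemma 3.4.** *Under (3.3), $m=0$, $x\in\mathbb Z$, and $(1,0,\dots,0)$ is a Haar direction.*

**Proof:** By Lemma 3.3, $f=\sum a_k\Phi_k$. Averaging in $t'$ gives $f=\sum a_k\eta_k$, so $\sum a_k(\Phi-\eta)_k=0$. By (3.1), $\Phi=\eta$. In particular the $\eta_k$ are orthonormal in $L^2(\mathbb R)$. Again by (3.1), $x=\ell(f)$ is an integer. We may assume that $x=0$.

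Let $\mathcal V$ be the space of sums $\sum w_k\eta_k$ with $w_k=0$ for all sufficiently negative $k$. It is invariant under integer translations and, by (3.2), under $u\mapsto u(\cdot/2)$. Write $f=\sum_{i\le m}q_ih_i$ with $q_m\ne0$. Then
$$f(2^{-j}\cdot)=\sum_{i\le m}2^{-ij}q_ih_i\in\mathcal V,\qquad j=0,\dots,m.$$
Inverting a Vandermonde matrix we get $h_m\in\mathcal V$. So the B-spline $M=\nabla^{m+1}h_m$ equals $\sum w_k\eta_k$, and this sum is finite by orthonormality. Thus
$$\Big(\frac{1-e^{-i\xi}}{i\xi}\Big)^{m+1}=w(e^{-i\xi})\,\hat\eta(\xi),\qquad\xi\in\mathbb C .$$

The zero set of the left side is $2\pi\mathbb Z\setminus\{0\}$, which contains no coset of $2\pi\mathbb Z$. Hence $w$ has no zero in $\mathbb C\setminus\{0\}$ and is a monomial. As $\int\eta=\int M=1$, the function $\eta$ is an integer translate of $M$. But $M>0$ on $(0,m+1)$, so its translates are orthogonal only for $m=0$. Therefore $\Phi=\eta=\mathbb 1_{[l,l+1)}$ for some $l\in\mathbb Z$. ∎

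We can now state the main result.

**Theorem 3.1.** *Let a CWB be given. Let $\nu\in\mathbb R^d\setminus\{0\}$, $x\in\mathbb R$, and let $q_-\ne q_+$ be polynomials of one variable. Define*
$$f(t)=\begin{cases}q_-(\nu\cdot t),&\nu\cdot t<x,\\ q_+(\nu\cdot t),&\nu\cdot t>x.\end{cases}$$
*Then $Q_0f=0$ if and only if $q_-$ and $q_+$ are constants and the hyperplane $\{\nu\cdot t=x\}$ equals $\{v\cdot t=l\}$ for some Haar direction $v$ and some $l\in\mathbb Z$.*

**Proof:** Sufficiency is contained in Remark 2.1. Suppose that $Q_0f=0$. Using the wavelets supported on one side of the hyperplane, we see that Lemma 3.1 applies to $q_-$. Hence $Q_0$ annihilates $f_0(\nu\cdot t)$, where $f_0=(q_+-q_-)\mathbb 1_{(x,\infty)}$. The group $\nu\cdot\mathbb Z^d$ is either cyclic or dense in $\mathbb R$.

In the first case we may rescale so that $\nu=v$ is an integer vector with coprime coordinates. Choose $A\in GL_d(\mathbb Z)$ with first row $v$. Composition with $A^{-1}$ transforms our basis into another CWB, for which (3.3) holds. By Lemma 3.4, $v$ is a Haar direction of the original basis, $x\in\mathbb Z$, and $q_+-q_-$ is constant. Since $P_0$ reproduces $q_-(v\cdot t)$, Remark 2.1 shows that $q_-$ is constant too.

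It remains to exclude the second case. Let $\zeta^e$ be the image of the measure $\psi^e(t)\,dt$ under $t\mapsto\nu\cdot t$. The function
$$y\mapsto\int f_0(s+y)\,d\zeta^e(s)=\int f_0(\nu\cdot t+y)\psi^e(t)\,dt$$
is continuous and vanishes on $\nu\cdot\mathbb Z^d$, hence everywhere. Taking differences in $y$, we may replace $f_0$ by $\nabla^{m+1}f_0$, where $m$ is the degree of $q_+-q_-$. This function is nonzero and has compact support, so its Fourier transform has only isolated zeros. Therefore $\zeta^e=0$ for all $e$.

It follows that every $Q_j$ annihilates every continuous function of $\nu\cdot t$. By (2.2), $P_0$ reproduces all such functions. Their restrictions to the unit ball form a space of infinite dimension, while only finitely many translates of $\phi$ meet that ball. This is a contradiction. ∎

For $d=1$ and $m<N$ define
$$F_m(x)=\|Q_0[h_m(\cdot-x)]\|_2^2=\sum_k\Big(\int h_m(t-x)\psi(t-k)\,dt\Big)^2,\qquad\kappa_m=\min_xF_m(x).\tag{3.6}$$
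The sum is locally finite by the vanishing moments, so $F_m$ is continuous and $1$-periodic. For the Haar basis $F_0(x)=\operatorname{dist}(x,\mathbb Z)^2$. Theorem 3.1 immediately gives the following.

**Corollary 3.1.** *For every CWB on $\mathbb R$ other than the Haar basis and for every $x$, the functions $Q_0[h_m(\cdot-x)]$, $0\le m<N$, are linearly independent. In particular $\kappa_m>0$ for all $m<N$.*

**Example 3.1.** One break cannot be replaced by two. Take a Daubechies wavelet with $N$ vanishing moments and support $[0,2N-1]$, and let $0<x<y<1$. The $2N$ functions $h_m(\cdot-x)$, $h_m(\cdot-y)$, $m<N$, can have nonzero coefficients of level $0$ only for the $2N-1$ indices $2-2N\le k\le0$. So $Q_0$ annihilates a nontrivial combination of them.

Compact support and orthogonality are needed as well. In the Battle–Lemarié bases, and in the compactly supported biorthogonal spline bases [5], the analysing wavelets annihilate all splines of a fixed degree $m$ with simple integer knots. In particular they annihilate $h_m$.

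The degree count of Lemma 3.2 applies also to point values.

**Proposition 3.1.** *For every CWB on $\mathbb R$ with continuous $\phi$,* $\ \min_x\sum_k\psi(x-k)^2>0$.

**Proof:** The sum is continuous and periodic, so it suffices to exclude a zero $x$. The function $2\phi(2\cdot-k)-\sum_lc_{k-2l}\phi(\cdot-l)$ lies in $V_1\ominus V_0$ and is a finite combination of translates of $\psi$. It would thus vanish at $x$. The sequences $a_l=\phi(x-l)$ and $b_k=2\phi(2x-k)$ would then satisfy $b(z)=c(z)a(z^2)$. Since $P_01=1$, we have $a(1)=1$, and so $\deg b\ge S$. But $b_k\ne0$ requires $k_-<2x-k<k_+$, which gives $\deg b<S$. ∎

## 4. Functions with a derivative of bounded variation

We now pass from model breaks to general functions. The tensor of all derivatives of order $m$ is denoted by $D^mf$, and tensors carry the Euclidean norm.

**Definition 4.1.** The class $\mathcal B_m$ consists of the compactly supported $f\in W^{m,\infty}(\mathbb R^d)$ such that $g=D^mf$ has bounded variation. The *jump set* $J$ consists of the points $y$ for which there are a unit vector $\nu$ and tensors $g^+\ne g^-$ with
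$$g(y+\varepsilon t)\longrightarrow g^-+(g^+-g^-)\mathbb 1_{\{\nu\cdot t>0\}}\quad\text{in }L^1_{loc}\text{ as }\varepsilon\to0^+ .\tag{4.1}$$
We put
$$\mathcal E_{m,p}(f)=\int_J|g^+-g^-|^p\,d\mathcal H^{d-1}.$$
We say that $f$ has *index* $id(f)=m$ if $f\in\mathcal B_m$ and $\mathcal H^{d-1}(J)>0$.

The set $J$ and the function $|g^+-g^-|$ are Borel, and $\int_J|g^+-g^-|\,d\mathcal H^{d-1}<\infty$ [1, Chapter 3]. Since $g$ is bounded, $\mathcal E_{m,p}(f)$ is finite. The index is unique, because $D^mf$ is Lipschitz when $f\in\mathcal B_{m'}$ with $m'>m$. A compactly supported piecewise-smooth function of index $m$ in the sense of [4] has index $m$ in our sense.

**Lemma 4.1.** *Suppose that there is no Haar direction. For given $m$ and $p$ there are $R\in\mathbb N$ and $\kappa>0$ such that, for all unit vectors $\nu$ and all $\theta\in[0,1]^d$,*
$$\sum_e\sum_{|l|_\infty\le R}\Big|\int h_m\big(\nu\cdot(t+l-\theta)\big)\psi^e(t)\,dt\Big|^p\ge\kappa .$$

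**Proof:** Each integral is continuous in $(\nu,\theta)$. So the sets on which the left side is positive are open, and they increase with $R$. By Theorem 3.1 they cover the compact set of parameters. One of them is therefore the whole set, and the corresponding sum has a positive minimum. ∎

For the upper bound we use [15, Theorem 1.1], applied on a large ball. It states that for a bounded, compactly supported, vector-valued $g$ of bounded variation and $p>1$,
$$\limsup_{\varepsilon\to0^+}\ \varepsilon^{-d}\iint_{|x-y|<\varepsilon}\frac{|g(x)-g(y)|^p}{|x-y|}\,dx\,dy=C_d\int_J|g^+-g^-|^p\,d\mathcal H^{d-1},\tag{4.2}$$
where $C_d$ depends only on $d$.

**Theorem 4.1.** *Let a CWB be given, and let $m<N$ and $1<p<\infty$. There is $C<\infty$ such that, for all $f\in\mathcal B_m$,*
$$\limsup_{j\to\infty}2^{j(mp+1)}\|Q_jf\|_p^p\le C\,\mathcal E_{m,p}(f).\tag{4.3}$$
*A constant $c>0$ such that, for all $f\in\mathcal B_m$,*
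$$\liminf_{j\to\infty}2^{j(mp+1)}\|Q_jf\|_p^p\ge c\,\mathcal E_{m,p}(f)\tag{4.4}$$
*exists if and only if the basis has no Haar direction.*

**Proof:** By (2.3) we may replace $2^{j(mp+1)}\|Q_jf\|_p^p$ by
$$T_j=2^{j(1-d)}\sum_{e,k}|2^{jm}\beta^e_{j,k}(f)|^p .$$
Let $U$ be an open ball containing the supports of all $\psi^e$. These functions annihilate polynomials of degree at most $m$. So the Poincaré and Hölder inequalities give
$$\Big|\int u\,\psi^e\Big|\le C\|D^mu-A\|_{L^p(U)}\tag{4.5}$$
for all $u\in W^{m,p}(U)$ and all constant symmetric tensors $A$.

*The upper bound.* Apply (4.5) to $u(t)=2^{jm}f(2^{-j}(t+k))$, with $A$ equal to the mean of $D^mu$ over $U$. With $U_{j,k}=2^{-j}(U+k)$, Jensen's inequality gives
$$|2^{jm}\beta^e_{j,k}(f)|^p\le C\,2^{2jd}\iint_{U_{j,k}\times U_{j,k}}|g(x)-g(y)|^p\,dx\,dy .$$
The balls $U_{j,k}$ have bounded overlap and diameter $\varepsilon=2^{-j}\operatorname{diam}U$. Hence
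$$T_j\le C\varepsilon^{-d-1}\iint_{|x-y|<\varepsilon}|g(x)-g(y)|^p\,dx\,dy,$$
and (4.3) follows from (4.2).

*The lower bound at one point.* Suppose that there is no Haar direction, and fix $y\in J$. We first show that $g^+-g^-=\lambda\nu^{\otimes m}$ with $|\lambda|=|g^+-g^-|$. This is trivial for $m=0$. For $m\ge1$, the distributional derivative of the left side of (4.1) is a symmetric tensor. Passing to the limit, $(g^+-g^-)\otimes\nu$ is symmetric. Thus $g^+-g^-$ vanishes whenever one of its arguments is orthogonal to $\nu$, as required.

Put $u_j(t)=2^{jm}f(y+2^{-j}t)-\lambda h_m(\nu\cdot t)$. By (4.1) and the boundedness of $g$, we have $D^mu_j\to g^-$ in $L^p_{loc}$. Write $2^jy=k_j+\theta_j$ with $k_j\in\mathbb Z^d$ and $\theta_j\in[0,1)^d$. For each fixed $l$, inequality (4.5) gives
$$2^{jm}\beta^e_{j,k_j+l}(f)-\lambda\int h_m\big(\nu\cdot(t+l-\theta_j)\big)\psi^e(t)\,dt=\int u_j(t+l-\theta_j)\psi^e(t)\,dt\longrightarrow0 .$$
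Let $\Sigma_j(y)=\sum_e\sum_{|l|_\infty\le R}|2^{jm}\beta^e_{j,k_j+l}(f)|^p$. By Lemma 4.1,
$$\liminf_{j\to\infty}\Sigma_j(y)\ge\kappa\,|g^+(y)-g^-(y)|^p.\tag{4.6}$$

*Summation over the jump set.* Fix $\delta>0$ and let $\sigma$ be the restriction of $\mathcal H^{d-1}$ to $\{y\in J:|g^+-g^-|>\delta\}$. This is a finite measure. Let $I_j(y)$ be the half-open dyadic cube of side $2^{-j}$ containing $y$. A measurable set of finite $\mathcal H^{d-1}$ measure has upper density at most one at almost all of its points [10, Section 2.3]. So, for $\sigma$-almost every $y$, all $\sigma(I_j(y))$ are positive and
$$\limsup_{j\to\infty}2^{j(d-1)}\sigma(I_j(y))\le C'_d,\tag{4.7}$$
where $C'_d$ depends only on $d$.

The function $\Sigma_j$ is constant on each dyadic cube of level $j$, and each coefficient occurs for $(2R+1)^d$ cubes. Therefore
$$(2R+1)^dT_j\ge\int\frac{\Sigma_j(y)}{2^{j(d-1)}\sigma(I_j(y))}\,d\sigma(y).$$
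Fatou's lemma, together with (4.6) and (4.7), gives
$$\liminf_{j\to\infty}T_j\ge\frac{\kappa}{(2R+1)^dC'_d}\int|g^+-g^-|^p\,d\sigma .$$
Letting $\delta\to0$ we obtain (4.4).

*The exceptional case.* Let $v$ be a Haar direction. Then $N=1$ and $m=0$. Take
$$f=\chi\,\mathbb 1_{\{v\cdot t>0\}},\qquad 0\le\chi\in C_c^\infty,\quad\chi(0)>0.\tag{4.8}$$
By Remark 2.1, subtracting the constant $\chi(2^{-j}k)$ from $\chi$ does not change $\beta^e_{j,k}(f)$. So these coefficients are $O(2^{-j})$ uniformly, and $O(2^{jd})$ of them are nonzero. Thus $T_j=O(2^{j(1-p)})\to0$, although $\mathcal E_{0,p}(f)>0$. ∎

Applying the theorem also to a sufficiently smooth basis, we identify the smoothness parameter.

**Corollary 4.1.** *If there is no Haar direction and $id(f)=m<N$, then $\|Q_jf\|_p\asymp2^{-j(m+1/p)}$ for large $j$, and*
$$\lim_{j\to\infty}\frac{-\log_2\|Q_jf\|_p}{j}=m+\frac1p=s_p^*(f).$$

The constant $c$ comes from a compactness argument. On the line we can be exact.

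**Proposition 4.1.** *Let $d=1$, $m<N$ and $f\in\mathcal B_m$. If $\lambda_a$ denotes the jump of $f^{(m)}$ at $a$, then*
$$2^{j(2m+1)}\|Q_jf\|_2^2=\sum_{a\in J}\lambda_a^2\,F_m(2^ja)+o(1).$$
*The best constant in (4.4) for $p=2$ is $c=\kappa_m$.*

**Proof:** For a finite set $J'\subset J$ let $f_1=\sum_{a\in J'}\lambda_a\chi_a\,h_m(\cdot-a)$. Here the $\chi_a\in C_c^\infty$ have disjoint supports, and $\chi_a=1$ near $a$.

Let $j$ be large. The wavelets whose supporting interval contains $a\in J'$ contribute exactly $\lambda_a^2F_m(2^ja)$ to $\sum_k|2^{jm}\beta_{j,k}(f_1)|^2$. There are $O(2^j)$ other nonzero terms, and each is $O(2^{-2j})$ by Taylor's formula. So the formula holds for $f_1$.

The quantity $\mathcal E_{m,2}(f-f_1)=\sum_{a\in J\setminus J'}\lambda_a^2$ can be made arbitrarily small. The formula for $f$ now follows from (4.3), the triangle inequality and the boundedness of $F_m$. To see that $\kappa_m$ cannot be improved, take one jump at a point $a$ for which $(2^ja)$ is dense modulo $1$. ∎

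## 5. Index estimator

Let $X_1,X_2,\dots$ be independent random vectors with density $f$. We use the U-statistic of [4],
$$L_{n,j}=\frac2{n(n-1)}\sum_{i<l\le n}G_j(X_i,X_l),\qquad G_j(x,y)=2^{jd}\sum_{e,k}\psi^e(2^jx-k)\psi^e(2^jy-k).$$
Its mean is $\|Q_jf\|_2^2$. For a parameter $\rho>1$ we take $j(n)=\lfloor\rho^{-1}\log_2n\rfloor$.

**Lemma 5.1.** *Let $f\in\mathcal B_m$ be a density, $m<N$ and $\rho>2m+1+d/2$. Then*
$$2^{j(n)(2m+1)}\big(L_{n,j(n)}-\|Q_{j(n)}f\|_2^2\big)\longrightarrow0\quad\text{a.s.}$$

**Proof:** We have $\mathbf E[G_j(x,X_2)]=Q_jf(x)$, and by (4.3)
$$\mathbf E\,(Q_jf(X_1))^2\le\|f\|_\infty\|Q_jf\|_2^2\le C2^{-j(2m+1)}.$$
Only $O(2^{jd})$ wavelets of level $j$ meet the support of $f$. Their orthonormality and the boundedness of $f$ give $\mathbf E\,G_j(X_1,X_2)^2\le C2^{jd}$. By Hoeffding's variance formula [17, Chapter 5],
$$\operatorname{Var}L_{n,j}\le\frac4n\,\mathbf E\,(Q_jf(X_1))^2+\frac2{n(n-1)}\,\mathbf E\,G_j(X_1,X_2)^2\le C\Big(\frac{2^{-j(2m+1)}}n+\frac{2^{jd}}{n^2}\Big).$$

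For fixed $j$, the sequence $(L_{n,j})_{n\ge2}$ is a reverse martingale [17, Chapter 5]. For $j\ge1$ and $\epsilon>0$, Doob's inequality gives
$$\mathbf P\Big(\sup_{n\ge2^{j\rho}}2^{j(2m+1)}\big|L_{n,j}-\|Q_jf\|_2^2\big|>\epsilon\Big)\le\frac C{\epsilon^2}\big(2^{j(2m+1-\rho)}+2^{j(4m+2+d-2\rho)}\big).$$
The right side is summable in $j$, and $n\ge2^{j(n)\rho}$. The Borel–Cantelli lemma completes the proof. ∎

**Theorem 5.1.** *Let a CWB with no Haar direction be given. Let $f$ be a density with $id(f)=m<N$, and let $\rho>2m+1+d/2$. Then, almost surely, $L_{n,j(n)}>0$ for large $n$ and*
$$-\frac{\log_2L_{n,j(n)}}{2j(n)}-\frac12=id(f)+O\Big(\frac1{\log n}\Big).$$

**Proof:** By Theorem 4.1 and Lemma 5.1, the sequence $2^{j(n)(2m+1)}L_{n,j(n)}$ almost surely stays between two positive constants for large $n$. Take logarithms. ∎

## 6. Smoothness test

Fix an integer $0\le\mu<N$, a number $\Delta>0$ and $\rho>2\mu+1+d/2$. We test
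$$H_0:\ id(f)<\mu,\ \text{ or }\ id(f)=\mu\text{ and }\mathcal E_{\mu,2}(f)\ge\Delta^2,$$
against
$$H_1:\ f\in\mathcal B_\mu\text{ and }\mathcal E_{\mu,2}(f)=0 .$$
For $d=1$, the hypothesis $H_0$ contains the null hypothesis of [4], with $\Delta$ equal to the minimal jump size. The exponent $\rho=2N+1$ used for the test in [4] is then admissible. The alternative contains all densities of index greater than $\mu$.

**Smoothness test:** For a threshold $\tau>0$, reject $H_0$ when
$$Z_n:=2^{j(n)(2\mu+1)}L_{n,j(n)}<\tau\Delta^2 .$$

We call the test *strongly consistent* if, for every density in $H_0$ or $H_1$, it almost surely makes only finitely many wrong decisions. Both error probabilities then tend to zero.

**Theorem 6.1.** *A threshold $\tau>0$ for which the test is strongly consistent exists if and only if the basis has no Haar direction. For $d=1$ the test is strongly consistent for every $0<\tau<\kappa_\mu$, and for no $\tau>\kappa_\mu$.*

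**Proof:** Under $H_1$, formula (4.3) and Lemma 5.1 give $Z_n\to0$ a.s. Suppose that there is no Haar direction and that $H_0$ holds. We apply (4.4) and Lemma 5.1 with $m=id(f)$. If $m<\mu$, then $Z_n\to\infty$ a.s. If $m=\mu$, then $\liminf Z_n\ge c\Delta^2$ a.s. So every $0<\tau<c$ works, and for $d=1$ we may take $c=\kappa_\mu$.

Let $d=1$ and $\tau>\kappa_\mu$. Choose $a$ with $(2^ja)$ dense modulo $1$. Take a density $f=\Delta\chi\,h_\mu(\cdot-a)+\chi_1$, where $\chi,\chi_1\in C_c^\infty$ are nonnegative and $\chi=1$ near $a$. It satisfies $H_0$. Since $j(n)$ takes all large integer values, Proposition 4.1 and Lemma 5.1 give $\liminf Z_n=\kappa_\mu\Delta^2$ a.s. Hence $H_0$ is rejected infinitely often.

Finally, suppose that there is a Haar direction. Normalize the function (4.8) to be a density and replace it by $\varepsilon^{-d}f(\cdot/\varepsilon)$. This preserves its form and multiplies $\mathcal E_{0,2}$ by $\varepsilon^{-d-1}$, so $H_0$ holds for small $\varepsilon$. The last part of the proof of Theorem 4.1 and Lemma 5.1 give $Z_n\to0$ a.s. Thus no $\tau>0$ works. ∎

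## 7. Constants for Daubechies wavelets

The role of $\kappa_m$ is played in [4] by the square of
$$\Psi_1=\min_{0\le i<N}\Big|\int_0^\delta(\delta-t)^i\psi(t)\,dt\Big| .$$
By the Cauchy–Schwarz inequality $\Psi_1^2\le1/(2N-1)$, so this constant degenerates as the order grows. In their experiment with DB8, the authors of [4] use instead a constant based on the numerical minimum of $F_0$. We show that the optimal constants do not degenerate. The limit of the mean of $F_m$ follows from results of Ehrich [9] and of Babenko and Spector [2], whose frequency estimates we follow. What we need is uniform convergence.

**Theorem 7.1.** *For each $N$ take a Daubechies wavelet with $N$ vanishing moments, with any real choice of the spectral factor. For fixed $m$,*
$$\lim_{N\to\infty}F_m(x)=\frac{1-2^{-2m-1}}{(2m+1)\pi^{2m+2}}\quad\text{uniformly in }x.$$
*Consequently $\kappa_m$ is bounded below by a positive number depending only on $m$, for all Daubechies wavelets and symlets with $N>\max(m,1)$.*

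**Proof:** For all these wavelets we have [5, Chapter 6; 2]
$$|\hat\psi(\xi)|^2=H\Big(\pi-\frac\xi2\Big)\prod_{i\ge2}H(2^{-i}\xi),\qquad H(\omega)=1-\frac{\int_0^\omega\sin^{2N-1}t\,dt}{\int_0^\pi\sin^{2N-1}t\,dt}.$$
Here $0\le H\le1$ and $H(\pi-\omega)=1-H(\omega)$. The denominator is at least $1/N$, so
$$1-H(\omega)\le N\omega\sin^{2N-1}\omega\quad\text{for }0\le\omega\le\pi/2 .$$
In particular $|\hat\psi(\xi)|^2\le N(\xi/2)^{2N}$ for $|\xi|\le1$.

Let $K=\{\pi<|\xi|<2\pi\}$. For $\pi<\xi<2\pi$, the arguments of $H$ in the product are positive and sum to $\pi$, and their maximum $\omega_*$ is less than $\pi/2$. Hence
$$1-|\hat\psi(\xi)|^2\le N\pi\sin^{2N-1}\omega_*\longrightarrow0 .$$
So $|\hat\psi|\to1$ boundedly on $K$. Since $\int|\hat\psi|^2=2\pi=|K|$, we also get $\int_{\mathbb R\setminus K}|\hat\psi|^2\to0$.

Put $u(y)=\int h_m(t-y)\psi(t)\,dt$. For $N>m$ this function has compact support, $|\hat u(\xi)|=|\hat\psi(\xi)||\xi|^{-m-1}$, and $F_m(x)=\sum_ku(x-k)^2$. Split $u=u_1+u_2$, where $\hat u_1=\hat u\,\mathbb 1_K$. The functions $e^{ik\xi}$ form an orthogonal basis of $L^2(K)$. So for every $x$
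$$\sum_k|u_1(x-k)|^2=\frac1{2\pi}\int_K\frac{|\hat\psi(\xi)|^2}{\xi^{2m+2}}\,d\xi\longrightarrow\frac1\pi\int_\pi^{2\pi}\frac{d\xi}{\xi^{2m+2}},$$
which is the stated limit.

The Sobolev inequality on unit intervals gives
$$\sup_x\sum_k|u_2(x-k)|^2\le C\int_{\mathbb R\setminus K}\frac{1+\xi^2}{\xi^{2m+2}}\,|\hat\psi(\xi)|^2\,d\xi .$$
The part of the integral over $|\xi|\le1$ is at most $4N4^{-N}$. The remaining part is at most $2\int_{\mathbb R\setminus K}|\hat\psi|^2$. Both tend to zero, and uniform convergence follows from the triangle inequality in $\ell^2$.

These estimates do not depend on the spectral factor. For each $N$ there are finitely many factors, so the last assertion follows from Corollary 3.1. ∎

**Example 7.1.** In the test for continuity ($\mu=0$), the critical threshold $\kappa_0$ tends to $1/(2\pi^2)\approx0.051$. For DB8, the numerical values reported in [4, Example 7.1] are $\min F_0\approx0.02$ and $\max F_0\approx0.08$.
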